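# Estimation of time-dependent quantiles under Kolmogorov's moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued process $(Y_t)_{t\in[0,1]}$ is observed at $n$ equidistant times, each time on an independent copy, and a quantile curve is estimated in the supremum norm. We assume that $\mathbf E|Y_t-Y_s|^k\le C|t-s|^a$ with $k\ge1$ and $0<a\le k$, and that the densities are bounded below near the quantile. If the densities are also bounded above, the minimax rate is $(\log n/n)^{a/(2a+k)}$ for $a>1$, $n^{-1/(k+2)}\log n$ for $a=1$, and $(\log n/n)^{a/(a+k+1)}$ for $a<1$. Thus the threshold in Kolmogorov's continuity theorem is also a statistical threshold. Each of these rates is faster, by a power of $n$, than the worst-case rate of the local average estimate. The gain disappears without the upper bound, and we find the rate under all intermediate conditions $\mathbf P(Y_t\in I)\le c|I|^\kappa$. For bounded densities we also find the optimal rate in a simulation model with a surrogate whose error bound is at least $n^{-\theta}$, $\theta<a/(k+1)$. There the model is evaluated once per time point and only the marginal input laws are known.

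*AMS classification:* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases:* Conditional quantiles, importance sampling, Kolmogorov's criterion, minimax rate, Wasserstein distance.

## 1 Introduction

Consider a real-valued stochastic process $(Y_t)_{t\in[0,1]}$ and fix $\alpha\in(0,1)$. Write
$$G_t(y)=\mathbf P(Y_t\le y),\qquad q_t=\inf\{y:G_t(y)\ge\alpha\}.$$
The data are independent random variables $Y^{(1)},\dots,Y^{(n)}$, where $Y^{(i)}$ has the law of $Y_{t_i}$ and $t_i=i/n$. An estimate $\hat q$ is judged by $\|\hat q-q\|_\infty=\sup_{t\in[0,1]}|\hat q_t-q_t|$.

Heimrich, Kohler and Kristl (2020) study this problem when $t\mapsto G_t(y)$ is Hölder continuous. The regularity of a process is often known in a different form:
$$\mathbf E|Y_t-Y_s|^k\le C|t-s|^a\qquad(s,t\in[0,1]),\tag{1}$$
where $k\ge1$ and $0<a\le k$. For $a>1$ this is the hypothesis of Kolmogorov's continuity theorem. In a simulation model $Y_t=m(t,X_t)$ with Lipschitz $m$, it passes directly from the input to the output.

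We ask how well the quantile curve can be estimated under (1). We also ask whether the answer depends on an upper bound for the density of $Y_t$. In the paper just cited, such a bound is needed only for the theorem on importance sampling.

Fix $C>0$, $0<c_1<1<c_2$ and $0<\rho<\min\{\alpha,1-\alpha\}$. For $\kappa\in[0,1]$, let $\mathcal P(a,k,\kappa)$ be the class of processes that satisfy (1) and for which every $Y_t$ has a density $g_t$ with
$$g_t\ge c_1\quad\text{on }[q_t-\rho,q_t+\rho],\tag{2}$$
$$\mathbf P(Y_t\in I)\le c_2|I|^\kappa\quad\text{for every interval }I.\tag{3}$$
For $\kappa=1$, condition (3) says that the densities are bounded. For $\kappa=0$ it is void.

### 1.1 Main results

Put
$$a^*=1+k\,\frac{1-\kappa}{\kappa}\qquad(a^*=\infty\text{ if }\kappa=0).$$
Theorems 1 and 2 show that the minimax rate over $\mathcal P(a,k,\kappa)$ is
$$r_n=\begin{cases}(\log n/n)^{a/(2a+k)}&\text{if }a>a^*,\\[2pt] n^{-a/(2a+k)}\log n&\text{if }a=a^*,\\[2pt] (\log n/n)^{a/(2a+k+1-a/a^*)}&\text{if }a<a^*.\end{cases}\tag{4}$$

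For bounded densities, $a^*=1$. In this case the rate of Stone (1982) for Hölder exponent $a/k$ is attainable exactly when Kolmogorov's criterion applies. The quantile curve need not be that smooth: the best Hölder exponent that holds uniformly over the class is $a/(k+1)$. For the paths, Kolmogorov's theorem provides only exponents below $(a-1)/k$, and for $a\le1$ the paths may jump.

The local average estimate is limited by the regularity of the curve. Its worst-case error is at least of order $n^{-a/(2a+k+1)}$ (Theorem 3). It is rate optimal for $\kappa=0$ and loses a power of $n$ for every $\kappa>0$. So an *upper* bound on the density makes the problem polynomially easier. For a single distribution, such a bound has no effect on the minimax rate.

Theorem 4 combines our estimate with importance sampling in a simulation model with bounded output densities. For the surrogate accuracies stated there, the resulting rate is optimal among all sequential procedures that know the marginal input laws and evaluate the model once per time point.

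### 1.2 Discussion of related results

The closest work is Heimrich, Kohler and Kristl (2020). Under (1) with bounded densities, their Hölder condition holds with exponent $a/(k+1)$; see Lemma 1(a). For this exponent their rates are
$$(\log n/n)^{a/(2a+k+1)}\qquad\text{and}\qquad(\beta_n^2\log n/n)^{a/(2a+k+1)}.\tag{5}$$
The second uses importance sampling, with a surrogate and an initial estimate of accuracy $\beta_n$. Theorems 1 and 4 improve both rates by a power of $n$. The sampling scheme in Section 3 is theirs, and it goes back to Kohler, Krzyżak, Tent and Walk (2018).

Other rates for conditional quantiles likewise rest on smoothness of the quantile curve or of the distribution function in the covariate. Examples are Chaudhuri (1991), Guerre and Sabbah (2012) and, under stochastic ordering, Mösching and Dümbgen (2020). Yu and Jones (1998) smooth in both the covariate and the response, with one bandwidth for each.

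Condition (1) amounts to Hölder continuity of the marginal laws in the Wasserstein distance $W_k$ (Remark 1). Dombry, Modeste and Pic (2023) assume such a condition with $k=1$ and obtain the minimax rate for the $W_1$ loss. For quantiles they prove consistency without a rate. We know of no earlier minimax result for a fixed quantile under (1).

Our estimate lets the time bandwidth depend on the resolution in the response. This principle is familiar from tensor product wavelet methods (Neumann and von Sachs (1997)). Tang and Yang (2025) use a multiscale decomposition of the response in distribution regression, under smoothness of the conditional density and with integral losses. Telescoping sums like ours occur in multilevel Monte Carlo; see Heinrich and Sindambiwe (1999) and, for smoothed indicators, Giles, Nagapetyan and Ritter (2015). Changes of regime caused by measuring smoothness and loss in different norms are known from Donoho, Johnstone, Kerkyacharian and Picard (1996).

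### 1.3 Outline

Section 2 defines the estimate and states the upper and lower bounds. Section 3 treats the simulation model, and Section 4 lists examples. The proofs are in Section 5.

## 2 Estimation of time-dependent quantiles from a moment condition

For a design point $t\in\{t_1,\dots,t_n\}$ and $h>0$, let
$$w_i(t,h)=\frac{\mathbb 1\{|t_i-t|\le h\}}{\#\{l:|t_l-t|\le h\}}.$$
These weights sum to one, and $w_i(t,h)\le1/(nh)$ if $h\le1$.

The estimate depends on a target accuracy $\varepsilon$ and a largest scale $B$, with $0<\varepsilon\le B\le 1$. In this section $B=1$. Set
$$\gamma=\kappa+k(1-\kappa)\in[1,k],\qquad b_j=2^{-j}B.$$
If $\kappa>0$, let $J$ be the largest integer with $b_J^\gamma\ge\varepsilon$. If $\kappa=0$, let $J=0$. For $j=0,\dots,J$ define the bandwidths
$$h_j=\frac{B\log n}{n\varepsilon^2}\,b_j^\kappa\,\omega_j,\qquad \omega_j=\min\{(j+1)^2,\ (J-j+1)^2,\ J+1\}.\tag{6}$$
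The factors $\omega_j$ allow one formula to serve all three regimes. They satisfy $\sum_j1/\omega_j\le5$.

Let $H$ equal one on $(-\infty,-1]$, equal zero on $[1,\infty)$, and be linear in between. Put $H_j(z)=H(z/b_j)$ for $0\le j<J$, and $H_J(z)=\mathbb 1\{z\le0\}$. With
$$\hat F_j(t,y;h)=\sum_{i=1}^nw_i(t,h)\,H_j(Y^{(i)}-y),\tag{7}$$
define
$$\hat G_t(y)=\hat F_J(t,y;h_J)+\sum_{j=0}^{J-1}\Big(\hat F_j(t,y;h_j)-\hat F_j(t,y;h_{j+1})\Big)\tag{8}$$
and
$$\hat q^{\,\varepsilon}_t=\inf\{y:\hat G_t(y)\ge\alpha\}.$$
At any other $t\in[0,1]$, use the value at a nearest design point.

The first term of (8) is the usual local average. Its window is short enough to make the bias small, which leaves it with a large variance. The other terms have small expectations and cancel most of that noise.

**Theorem 1.** *There are a constant $c_3\ge1$, depending only on $\kappa,c_1,c_2$, and a constant $c_4\ge1$, depending only on the parameters of the class, with the following property. For all $n\ge3$ and all $\varepsilon$ with $c_4r_n\le\varepsilon\le\rho/c_3$,*
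$$\sup_{\mathcal P(a,k,\kappa)}\mathbf P\big(\|\hat q^{\,\varepsilon}-q\|_\infty>c_3\varepsilon\big)\le n^{-2}.$$
*In particular, the choice $\varepsilon=c_4r_n$ attains the rate (4).*

**Theorem 2.** *There is $c_5>0$ such that, for all sufficiently large $n$,*
$$\inf_{\hat q}\ \sup_{\mathcal P(a,k,\kappa)}\mathbf P\big(\|\hat q-q\|_\infty\ge c_5r_n\big)\ge\frac12,$$
*where the infimum is over all estimates.*

The next result shows that a sharper analysis of the local average estimate could not give the improvement.

**Theorem 3.** *Let $K\ge0$ be a bounded kernel with compact support that is bounded away from zero near the origin. Let $h=h(n)$ be deterministic, with $h\to0$ and $nh\to\infty$. Let $\bar q_t$ be the $\alpha$-quantile of the empirical distribution with weights proportional to $K((t-t_i)/h)$. Then, for some $c_6>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P(a,k,\kappa)}\mathbf P\big(\|\bar q-q\|_\infty\ge c_6\,n^{-a/(2a+k+1)}\big)>0.$$

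**Remark 1.** The data and the target depend only on the marginal laws. If these satisfy $W_k(G_s,G_t)^k\le C|t-s|^a$ and $U$ is uniform on $(0,1)$, then the process $G_t^{-1}(U)$ satisfies (1). Conversely, (1) implies this Wasserstein bound. Theorems 1 to 3 therefore also hold with the Wasserstein bound in place of (1).

**Remark 2.** The accuracy $\varepsilon$ can be chosen from the data, with no loss in rate, by the method of Lepski (1991). Let $\mathcal E_n=\{2^{-l}\rho/c_3:l=0,1,\dots\}\cap[1/n,1]$. Let $\hat\varepsilon$ be the smallest $\varepsilon\in\mathcal E_n$ such that
$$\|\hat q^{\,\varepsilon}-\hat q^{\,\varepsilon'}\|_\infty\le2c_3\varepsilon'\quad\text{for all }\varepsilon'\in\mathcal E_n\text{ with }\varepsilon'\ge\varepsilon.$$
For large $n$, let $\varepsilon^*$ be the smallest element of $\mathcal E_n$ that is at least $c_4r_n$. With probability at least $1-|\mathcal E_n|n^{-2}$, the error bound of Theorem 1 holds for all $\varepsilon\ge\varepsilon^*$ in $\mathcal E_n$. On that event $\hat\varepsilon\le\varepsilon^*$, and hence
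$$\|\hat q^{\,\hat\varepsilon}-q\|_\infty\le3c_3\varepsilon^*\le6c_3c_4r_n.$$
This estimate uses $\kappa,c_1,c_2,\rho$, but not $a$ or $C$. For $\kappa\in\{0,1\}$ it does not use $k$ either.

## 3 Importance sampling in a simulation model

Now let $Y_t=m(t,X_t)$, where $m:[0,1]\times\mathbb R^d\to\mathbb R$ is measurable and expensive to evaluate, and each $X_t$ has a known density $f(t,\cdot)$. We assume that $(Y_t)\in\mathcal P(a,k,1)$.

We are given a surrogate $m_n$, a set $K_n\subseteq\mathbb R^d$ and an initial estimate $\tilde q$ such that, for all $t$,
$$\sup_{x\in K_n}|m_n(t,x)-m(t,x)|\le\beta_n,\qquad\mathbf P(X_t\notin K_n)\le\beta_n,\qquad|\tilde q_t-q_t|\le\beta_n.\tag{9}$$
These objects are treated as nonrandom. If they come from earlier data, one conditions on those data. When $K_n=\mathbb R^d$, the $\alpha$-quantile of $m_n(t,X_t)$ can serve as $\tilde q_t$.

Define
$$M_t=K_n^c\cup\{x:|m_n(t,x)-\tilde q_t|\le8\beta_n\},$$
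$$\pi_i=\mathbf P(X_{t_i}\in M_{t_i}),\qquad\pi_i^-=\mathbf P\big(X_{t_i}\in K_n,\ m_n(t_i,X_{t_i})<\tilde q_{t_i}-8\beta_n\big).$$
The set $M_t$ contains $\{x:|m(t,x)-q_t|\le\beta_n\}$, so $\pi_i>0$. Draw independent $Z_1,\dots,Z_n$, where $Z_i$ has the law of $X_{t_i}$ conditioned on $M_{t_i}$.

Use the construction of Section 2 with $\kappa=1$ and $B=\beta_n$, and in (7) replace $H_j(Y^{(i)}-y)$ by
$$\pi_i^-+\pi_i\,H_j\big(m(t_i,Z_i)-y\big).\tag{10}$$
Call the resulting function (8) $\hat G^{IS}_t$. At a design point $t$, set
$$\hat q_t^{IS}=\inf\{y\in[\tilde q_t-2\beta_n,\tilde q_t+2\beta_n]:\hat G_t^{IS}(y)\ge\alpha\},$$
with the value $\tilde q_t$ if this set is empty. Extend the estimate to $[0,1]$ as before.

We call a procedure *admissible* if it knows $f,m_n,K_n,\tilde q,\beta_n$ and the parameters of the class, and otherwise learns about the model only through one evaluation of $m$ at each time $t_i$. The order of the times and the inputs may depend on earlier results and on independent randomization. The estimate $\hat q^{IS}$ is admissible.

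**Theorem 4.** *Suppose that $n^{-\theta}\le\beta_n\le\rho$ for some $0<\theta<a/(k+1)$ and all large $n$. Put*
$$r_n^{IS}=\begin{cases}\beta_n^{(2a-1)/(2a+k)}(\log n/n)^{a/(2a+k)}&\text{if }a>1,\\[2pt] (\beta_n/n)^{1/(k+2)}\log n&\text{if }a=1,\\[2pt] (\beta_n\log n/n)^{a/(a+k+1)}&\text{if }a<1.\end{cases}$$
*There are $c_7,c_8,c_9>0$ such that the following hold for all sufficiently large $n$.*

*(a) If $(Y_t)\in\mathcal P(a,k,1)$ and (9) holds, then the estimate with $\varepsilon=c_7r_n^{IS}$ satisfies*
$$\mathbf P\big(\|\hat q^{IS}-q\|_\infty>c_8r_n^{IS}\big)\le n^{-2}.$$

*(b) Let $d=1$, $f(t,\cdot)=\mathbb 1_{[0,1]}$, $K_n=\mathbb R$, $m_n(t,x)=x-\alpha$ and $\tilde q=0$. For every admissible procedure $\hat q$ there are a function $m$ and a process $(X_t)$ with these marginal densities such that $(Y_t)\in\mathcal P(a,k,1)$, (9) holds, and*
$$\mathbf P\big(\|\hat q-q\|_\infty\ge c_9r_n^{IS}\big)\ge\frac12.$$

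**Remark 3.** Let $N_n=n\beta_n^{(k+1)/a}$, which is at least a positive power of $n$. Up to logarithms, the second rate in (5) is $\beta_nN_n^{-a/(2a+k+1)}$, whereas $r_n^{IS}$ is $\beta_nN_n^{-a/(2a+k+(1-a)_+)}$. The improvement is therefore polynomial throughout the range of Theorem 4.

**Remark 4.** Part (b) assumes no smoothness of $m$. It makes no claim about procedures that know the joint law of $(X_t)$ and can follow one input path through time.

## 4 Examples

If $m$ is Lipschitz in $(t,x)$ and $(X_t)$ satisfies (1), then so does $Y_t=m(t,X_t)$, with a different constant. Table 1 lists some common sources of (1). Conditions (2) and (3) are assumed in addition. The value $\kappa=1/2$ permits density singularities like that of the square of a normal variable.

| Input | $k$ | $a$ | $\kappa$ | Local average (lower bound) | Minimax rate |
|---|---|---|---|---|---|
| Bounded mean square derivative | 2 | 2 | 1 | $n^{-2/7}$ | $(\log n/n)^{1/3}$ |
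| Bounded mean square derivative | 2 | 2 | 1/2 | $n^{-2/7}$ | $(\log n/n)^{6/19}$ |
| Itô process, coefficients bounded in $L_4$ | 4 | 2 | 1 | $n^{-2/9}$ | $(\log n/n)^{1/4}$ |
| Lévy process with finite variance | 2 | 1 | 1 | $n^{-1/5}$ | $n^{-1/4}\log n$ |
| Compound Poisson, integrable jumps | 1 | 1 | 1 | $n^{-1/4}$ | $n^{-1/3}\log n$ |
| Hölder exponent $1/2$ in $L_1$ | 1 | 1/2 | 1 | $n^{-1/6}$ | $(\log n/n)^{1/5}$ |

*Table 1: Worst-case rates over $\mathcal P(a,k,\kappa)$, from Theorems 1 to 3. A particular process may allow a faster rate.*

## 5 Proofs

The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters of the class and on $\theta$.

We treat two settings together:

- In the *direct setting* of Section 2, $B=1$ and $r=r_n$.
- In the *simulation setting* of Section 3, $\kappa=\gamma=a^*=1$, $B=\beta_n$ and $r=r_n^{IS}$.

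In both settings $B^\kappa=B^\gamma=B$ and $r\ge1/n$. With $\nu=2a+k+(1-a/a^*)_+$,
$$r^\nu=\begin{cases}B^{2a-1}(\log n/n)^a&\text{if }a>a^*,\\ (B/n)^a(\log n)^{2a+k}&\text{if }a=a^*,\\ (B\log n/n)^a&\text{if }a<a^*.\end{cases}\tag{11}$$
It follows that $(r/B)^\nu\le B^{-k-1}n^{-a}(\log n)^{2a+k}$. Hence $r/B$ is eventually smaller than a negative power of $n$. Note also that $\gamma=\kappa a^*$ when $\kappa>0$.

### 5.1 Preliminaries to the upper bounds

**Lemma 1.** *Let $(Y_t)\in\mathcal P(a,k,\kappa)$, $|t-s|\le h$ and $y\in\mathbb R$.*

*(a) For every $u>0$,*
$$G_t(y-u)-Ch^a/u^k\le G_s(y)\le G_t(y+u)+Ch^a/u^k.$$

*(b) If $0<u\le\rho$ and $Ch^a\le c_1u^{k+1}$, then $|q_s-q_t|\le2u$.*

*(c) If $b>0$ and $x:=(Ch^a/b^\gamma)^{1/k}\le b^\kappa$, then*
$$\Big|\mathbf EH\Big(\frac{Y_s-y}b\Big)-\mathbf EH\Big(\frac{Y_t-y}b\Big)\Big|\le3c_2x.$$

**Proof.** Part (a) follows from $\mathbf P(|Y_s-Y_t|>u)\le Ch^a/u^k$.

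By (a) and (2), $G_s(q_t+2u)\ge G_t(q_t+u)-c_1u\ge\alpha$. Thus $q_s\le q_t+2u$, and (b) follows by symmetry.

For (c), the two values of $H$ coincide if $|Y_t-y|>2b$ and $|Y_s-Y_t|\le b$. Their difference is therefore at most
$$\frac{|Y_s-Y_t|}{2b}\,\mathbb 1\{|Y_t-y|\le2b\}+\mathbb 1\{|Y_s-Y_t|>b\}$$
in absolute value. By Hölder's inequality, (1) and (3), the expectation of this expression is at most
$$\frac{(Ch^a)^{1/k}}{2b}(4c_2b^\kappa)^{1-1/k}+\frac{Ch^a}{b^k}\le2c_2x+x\Big(\frac x{b^\kappa}\Big)^{k-1}\le3c_2x.\qquad\square$$

We use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded by $M$ in absolute value and with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2Mz/3))$.

**Lemma 2.** *Let $n\ge3$ and $\varepsilon,D>0$, and let $I$ be a compact interval or $\mathbb R$. Let $(V_i,V_i')$, $i=1,\dots,n$, be independent pairs of random nondecreasing functions from $I$ to $[0,D\varepsilon/\log n]$, with continuous expectations. Put $S=\sum_i(V_i-V_i')$, and assume that $\operatorname{Var}S(y)\le D\varepsilon^2/\log n$ on $I$. Then there is $D'$, depending only on $D$, such that*
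$$\mathbf P\Big(\sup_{y\in I}|S(y)-\mathbf ES(y)|>D'\varepsilon\Big)\le n^{-3}.$$

**Proof.** If $I=\mathbb R$, extend all functions to $\pm\infty$ by their limits. Let $S^+=\sum_i(V_i+V_i')$. Its expectation is continuous, nondecreasing and bounded by $2Dn\varepsilon$. So $I$ can be divided into at most $2Dn+1$ cells $[y_l,y_{l+1}]$, on each of which $\mathbf ES^+$ increases by at most $\varepsilon$.

The increment $S^+(y_{l+1})-S^+(y_l)$ is a sum of independent terms in $[0,2D\varepsilon/\log n]$ and has mean at most $\varepsilon$. Its variance is therefore at most $2D\varepsilon^2/\log n$. By Bernstein's inequality, each such increment, and each $S(y_l)$, differs from its mean by more than $z\varepsilon$ with probability at most
$$2\exp\Big(-\frac{z^2\log n}{4D+4Dz/3}\Big).$$
Choose $z=z(D)$ so that the sum of these at most $4Dn+3$ probabilities is below $n^{-3}$ for all $n\ge3$.

For $y\in[y_l,y_{l+1}]$ we have $|S(y)-S(y_l)|\le S^+(y_{l+1})-S^+(y_l)$ and $|\mathbf ES(y)-\mathbf ES(y_l)|\le\varepsilon$. The claim follows with $D'=2z+2$. $\square$

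### 5.2 Proof of Theorem 1 and Theorem 4(a)

Let $c_4r\le\varepsilon\le\min\{\rho,B\}/c_3$, where $c_3,c_4\ge1$ are chosen below. Since $r/B\to0$, this range contains $c_4r$ for large $n$. By construction,
$$\varepsilon\le b_j^\gamma\le b_j^\kappa\le B\qquad(0\le j\le J).\tag{12}$$

**Step 1: the bandwidths.** Put $x_j=(Ch_j^a/b_j^\gamma)^{1/k}$. We show that, if $c_4$ is large enough,
$$\sum_{j=0}^Jx_j\le\varepsilon,\qquad h_j\le1,\qquad Ch_j^a\le c_1B^{k+1},\qquad Cn^{-a}\le Ch_J^a\le c_1\varepsilon^{k+1}.\tag{13}$$

Let $\lambda=B\log n/(n\varepsilon^2)$ and $\eta=\min\{C,c_1\}/2$. Suppose first that $\kappa>0$. Then
$$x_j=\big(C\lambda^ab_j^{\kappa(a-a^*)}\omega_j^a\big)^{1/k}.$$
We bound $\omega_j$ by $(j+1)^2$ if $a>a^*$, by $J+1\le c\log n$ if $a=a^*$, and by $(J-j+1)^2$ if $a<a^*$. Summation gives
$$\Big(\sum_jx_j\Big)^k\le c\lambda^a\cdot\begin{cases}B^{a-1}&\text{if }a>a^*,\\ (\log n)^{a+k}&\text{if }a=a^*,\\ \varepsilon^{a/a^*-1}&\text{if }a<a^*.\end{cases}$$
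By (11), the right-hand side equals $c\,\varepsilon^k(r/\varepsilon)^\nu$ in each case. So $\sum_jx_j\le\eta\varepsilon$ when $c_4$ is large, and then $Ch_j^a\le\eta^k\varepsilon^kb_j^\gamma$. Together with (12) and $b_J^\gamma<2^k\varepsilon$, this gives all the upper bounds in (13).

If $\kappa=0$, then $J=0$ and $Ch_0^a=C\varepsilon^{k+1}(r/\varepsilon)^\nu\le\eta\varepsilon^{k+1}$ for large $c_4$. The same bounds follow.

Finally, (6) and (12) give $h_J\ge\log n/n\ge1/n$.

**Step 2: a common representation.** Fix a design point $t$. In the direct setting put $I=\mathbb R$, $W_i=Y^{(i)}$, $\pi_i=1$ and $\pi_i^-=0$. In the simulation setting put $I=[\tilde q_t-2B,\tilde q_t+2B]$ and $W_i=m(t_i,Z_i)$, and drop the superscript $IS$.

With $H_{-1}=0$ and $\psi_j=H_j-H_{j-1}$, both estimates can be written as
$$\hat G_t(y)=\sum_iw_i(t,h_0)\pi_i^-+\sum_i\pi_i\sum_{j=0}^Jw_i(t,h_j)\,\psi_j(W_i-y).\tag{14}$$
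We claim that, for $y\in I$, $0\le j\le J$ and $|t_i-t|\le\max_lh_l$,
$$\pi_i^-+\pi_i\mathbf EH_j(W_i-y)=\mathbf EH_j(Y_{t_i}-y).\tag{15}$$

Only the simulation setting needs an argument. Lemma 1(b) and (13) give $|q_{t_i}-q_t|\le2B$, and so $|y-\tilde q_{t_i}|\le6B$ by (9). If $x\notin M_{t_i}$, then $|m(t_i,x)-\tilde q_{t_i}|>7B$. Hence $|m(t_i,x)-y|>B$, and $m(t_i,x)-y$ has the sign of $m_n(t_i,x)-\tilde q_{t_i}$. Outside $M_{t_i}$, the function $H_j(m(t_i,\cdot)-y)$ is therefore the indicator of the set that defines $\pi_i^-$. This proves (15).

By (3) and (9), $\pi_i\le B+18c_2B\le19c_2B$. This bound is trivial in the direct setting. For $j\ge1$ we have $|\psi_j|\le\mathbb 1_{[-2b_j,2b_j]}$, so
$$\mathbf E\big(\pi_i\psi_j(W_i-y)\big)^2\le\pi_i\,\mathbf P(|Y_{t_i}-y|\le2b_j).$$
For $j=0$ the second moment is at most $\pi_i^2$. In all cases,
$$\mathbf E\big(\pi_i\psi_j(W_i-y)\big)^2\le(19c_2)^2Bb_j^\kappa.\tag{16}$$

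**Step 3: the expectation.** By (15), $\mathbf E\hat F_j(t,y;h_l)$ is an average of the values $\mathbf EH_j(Y_s-y)$ over times $s$ with $|s-t|\le h_l$.

For $j<J$, apply Lemma 1(c) with $b=b_j$, once for $h=h_j$ and once for $h=h_{j+1}$. Its hypothesis holds by (12) and (13). The $j$-th difference in (8) thus has expectation at most $3c_2(x_j+x_{j+1})$ in absolute value. To the first term of (8), apply Lemma 1(a) with $u=\varepsilon$. Using (13), we obtain
$$G_t(y-\varepsilon)-7c_2\varepsilon\le\mathbf E\hat G_t(y)\le G_t(y+\varepsilon)+7c_2\varepsilon\qquad(y\in I).\tag{17}$$

**Step 4: the fluctuations.** In this step the constants depend only on $\kappa$ and $c_2$. The geometric sums below converge for $\kappa>0$ and have a single term for $\kappa=0$.

For all $j$ and $l$, we have $\sum_iw_i(t,h_j)w_i(t,h_l)\le1/(nh_j)$. Independence, the Cauchy–Schwarz inequality and (16) yield
$$\operatorname{Var}\hat G_t(y)\le cB\sum_{j=0}^J\sum_{l=j}^J\frac{(b_jb_l)^{\kappa/2}}{nh_j}\le cB\sum_{j=0}^J\frac{b_j^\kappa}{nh_j}=\frac{c\,\varepsilon^2}{\log n}\sum_{j=0}^J\frac1{\omega_j}\le\frac{c\,\varepsilon^2}{\log n}.$$

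The random part of (14) equals $\sum_i(V_i-V_i')$, where
$$V_i(y)=\pi_i\sum_jw_i(t,h_j)H_j(W_i-y),\qquad V_i'(y)=\pi_i\sum_jw_i(t,h_j)H_{j-1}(W_i-y).$$
These functions are nonnegative and nondecreasing. Their expectations are continuous because $W_i$ has no atoms. By (12), they are bounded by
$$\sum_j\frac{19c_2B}{nh_j}\le\frac{c\,\varepsilon^2}{b_J^\kappa\log n}\le\frac{c\,\varepsilon}{\log n}.$$

Now apply Lemma 2, take a union bound over the design points, and use (17). There is $c'=c'(\kappa,c_2)$ such that, with probability at least $1-n^{-2}$,
$$G_t(y-\varepsilon)-c'\varepsilon\le\hat G_t(y)\le G_t(y+\varepsilon)+c'\varepsilon\tag{18}$$
for every design point $t$ and all $y$ in the corresponding interval $I$.

**Step 5: inversion.** Put $c_3=3+2c'/c_1$ and $u=2c'\varepsilon/c_1$. Then $\varepsilon+u\le\min\{\rho,B\}$, so $I$ contains $[q_t-\varepsilon-u,\,q_t+\varepsilon+u]$.

By (2) and (18), $\hat G_t(y)<\alpha$ for all $y\in I$ with $y\le q_t-\varepsilon-u$, while $\hat G_t(q_t+\varepsilon+u)>\alpha$. The error at every design point is therefore at most $\varepsilon+u$. This argument does not require $\hat G_t$ to be monotone.

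Every $s\in[0,1]$ is within $1/n$ of its nearest design point $t$. Lemma 1(b) and (13) give $|q_s-q_t|\le2\varepsilon$. The supremum norm error is thus at most $3\varepsilon+u=c_3\varepsilon$. This proves Theorem 1, and it proves Theorem 4(a) with $c_7=c_4$ and $c_8=c_3c_4$. $\square$

### 5.3 Preliminaries to the lower bounds

We perturb the ranks of a fixed distribution. When $\kappa<1$, this distribution has density one in a small gap around the quantile and a high density on both sides of the gap.

Let $\sigma=(\min\{\alpha,1-\alpha\}-\rho)/2$, $0<\varepsilon<\sigma$ and $A\ge1$. Define an increasing function $Q$ on $[0,1]$ by $Q(\alpha)=0$ and
$$Q'(u)=\begin{cases}\min\{1,A|u-\alpha|^{1/\kappa-1}\}&\text{if }\varepsilon<|u-\alpha|\le\sigma\text{ and }\kappa>0,\\ \varepsilon&\text{if }\varepsilon<|u-\alpha|\le\sigma\text{ and }\kappa=0,\\ 1&\text{otherwise}.\end{cases}$$
For $\kappa=1$ this is $Q(u)=u-\alpha$.

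Let $\phi(z)=\min\{1,(2-2|z|)_+\}$. Given $L\in\mathbb N$ and $\mu_1,\Lambda>0$, put
$$\mu_j=2^{1-j}\mu_1,\qquad\ell_j=\Lambda\mu_j\qquad(j=1,\dots,L).$$
For $\tau\in[0,1]$ and $U$ uniform on $[0,1]$, define
$$T_t^\tau(u)=u+\frac\varepsilon L\sum_{j=1}^L\phi\Big(\frac{t-\tau}{\ell_j}\Big)\phi\Big(\frac{u-\alpha}{\mu_j}\Big),\qquad Y_t^\tau=Q\big(T_t^\tau(U)\big).$$
We use the convention $\mu^\infty=0$ for $0<\mu<1$, and write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 3.** *There are $\zeta\in(0,1/2]$, $A\ge1$ and $c_*>0$, depending only on the parameters of the class, with the following property. Assume that $2\varepsilon/\zeta\le\mu_L\le\mu_1\le\sigma$ and*
$$\Gamma_j:=\Big(\frac\varepsilon L\Big)^k\,\frac{\varepsilon+\mu_j^{a^*}}{\ell_j^a}\le c_*\qquad(j=1,\dots,L).\tag{19}$$
*Then:*

*(a) The quantile curve of $Y^\tau$ equals $\varepsilon$ at $t=\tau$ and vanishes for $|t-\tau|\ge\ell_1$.*

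*(b) $Y^\tau\in\mathcal P(a,k,\kappa)$.*

*(c) If $n\ell_L\ge1$, then $\sum_{i=1}^n\mathrm{KL}\big(T^\tau_{t_i}(U)\,\|\,U\big)\le24\,n\varepsilon^2\Lambda/L$.*

**Proof.** Write $T=T_t^\tau$. The derivatives of the functions $\phi((u-\alpha)/\mu_j)$ are supported on the essentially disjoint sets $\mu_j/2\le|u-\alpha|\le\mu_j$. Hence $|T'-1|\le2\varepsilon/\mu_L\le\zeta$. So $T$ is an increasing bijection of $[0,1]$. It is the identity for $|u-\alpha|\ge\mu_1$, and $u\le T(u)\le u+\varepsilon$.

It follows that
$$q_t=Q(T(\alpha))=\frac\varepsilon L\sum_j\phi\Big(\frac{t-\tau}{\ell_j}\Big)\in[0,\varepsilon],$$
which proves (a).

*Condition (2).* The density of $Y_t^\tau$ is at least $1/(1+\zeta)$ on $Q([0,1])$, and this set contains $[-\rho-\sigma,\rho+\sigma]$. So (2) holds for small $\zeta$.

*Condition (3).* We may assume that $\kappa>0$ and $|I|\le1$. The part of $Q^{-1}(I)$ on which $Q'=1$ has measure at most $|I|$. If the remaining part has measure $v$, then
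$$|I|\ge2A\int_0^{v/2}z^{1/\kappa-1}dz=2A\kappa(v/2)^{1/\kappa}.$$
Consequently
$$\mathbf P(Y_t^\tau\in I)\le\frac{1+2(2A\kappa)^{-\kappa}}{1-\zeta}\,|I|^\kappa.$$
This is at most $c_2|I|^\kappa$ for small $\zeta$ and large $A$. Fix such values of $\zeta$ and $A$.

*Condition (1).* For $|u-\alpha|\le\mu_1$, let $D(u)$ be the supremum of $Q'$ on $[u,u+\varepsilon]\cap[\alpha-\sigma,\alpha+\sigma]$. This interval contains $T_t^\tau(u)$ for every $t$. We always have $D\le1$. For $2\varepsilon<|u-\alpha|\le\mu_j$, we have $D(u)\le A(2\mu_j)^{1/\kappa-1}$ if $\kappa>0$, and $D(u)\le\varepsilon$ if $\kappa=0$. Since $a^*=1+k(1/\kappa-1)$,
$$\mathbf E\big[D(U)^k\,\mathbb 1\{|U-\alpha|\le\mu_j\}\big]\le c(\varepsilon+\mu_j^{a^*}).$$

Put $\Delta_j=|\phi((t-\tau)/\ell_j)-\phi((s-\tau)/\ell_j)|$. By Minkowski's inequality and (19),
$$\big(\mathbf E|Y_t^\tau-Y_s^\tau|^k\big)^{1/k}\le c\,\frac\varepsilon L\sum_j(\varepsilon+\mu_j^{a^*})^{1/k}\Delta_j\le c\,c_*^{1/k}\sum_j\ell_j^{a/k}\Delta_j.$$

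We bound the last sum by $c|t-s|^{a/k}$, uniformly in $L$. The indices with $\ell_j\le4|t-s|$ contribute at most a geometric sum of this order. If $\ell_j>4|t-s|$ and $\Delta_j\ne0$, then $\ell_j/4<|t-\tau|<5\ell_j/4$, because $\phi$ is constant on $|z|\le1/2$ and on $|z|\ge1$. At most three indices have this property. Since $a\le k$, each of them contributes at most
$$2\ell_j^{a/k-1}|t-s|\le2|t-s|^{a/k}.$$
Thus (1) holds for small $c_*$, and (b) is proved.

*The divergence.* Let $p$ be the density of $T(U)$. Then
$$\int p\log p\le\int(p-1)^2=\int\frac{(T'-1)^2}{T'}\le8\Big(\frac\varepsilon L\Big)^2\sum_j\frac1{\mu_j}\,\phi\Big(\frac{t-\tau}{\ell_j}\Big)^2,$$
again by the disjointness of the supports. At most $3n\ell_j$ design points satisfy $|t_i-\tau|<\ell_j$. Summing over $i$ and using $\ell_j=\Lambda\mu_j$ gives (c). $\square$

We also use Fano's inequality (see Tsybakov (2009), Section 2.7). If $N\ge2$ and $\mathrm{KL}(P_l\|P_0)\le D$ for $l=1,\dots,N$, then every test between $P_1,\dots,P_N$ has average error probability at least $1-(D+\log2)/\log N$.

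### 5.4 Proof of Theorem 2 and Theorem 4(b)

**Step 1: the parameters.** Set
$$\chi=\frac a{2a+k+2},\qquad\varepsilon=c_0r,\qquad\Lambda=\frac{\sigma\chi}{48}\cdot\frac{BL\log n}{n\varepsilon^2},$$
where $c_0>0$ will be small. Choose the scales as follows.

- If $a>a^*$, take $L=1$ and $\mu_1=\sigma B$.
- If $a=a^*$, take $\mu_1=\sigma B$, and let $L$ be maximal with $\mu_L\ge(2/\zeta)\varepsilon^{1/a^*}$.
- If $a<a^*$, take $L=1$. Let $\mu_1=(2/\zeta)\varepsilon^{1/a^*}$ if $\kappa>0$, and $\mu_1=\sigma$ if $\kappa=0$.

In the rest of the proof, $n$ is large, depending on $c_0$. The constants implied by $\asymp$ do not depend on $n$, $j$ or $c_0$.

For $\kappa>0$, the ratio $\varepsilon^{1/a^*}/B$ lies between two negative powers of $n$. Hence $2\varepsilon/\zeta\le\mu_L\le\mu_1\le\sigma B$ in all cases, and $L\asymp\log n$ when $a=a^*$. Moreover, $\varepsilon+\mu_j^{a^*}\asymp\mu_j^{a^*}$ if $a\ge a^*$, and $\varepsilon+\mu_1^{a^*}\asymp\varepsilon$ if $a<a^*$. Substitution into (19) gives
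$$\Gamma_j\asymp\varepsilon^{2a+k}\Big(\frac n{B\log n}\Big)^a\cdot\begin{cases}B^{1-a}&\text{if }a>a^*,\\ (\log n)^{-a-k}&\text{if }a=a^*,\\ \varepsilon^{1-a/a^*}&\text{if }a<a^*.\end{cases}$$
By (11), this means that $\Gamma_j\asymp(\varepsilon/r)^\nu=c_0^\nu$. Fix $c_0$ so small that (19) holds.

Since $B\ge\mu_L\ge\varepsilon$, we have $n\ell_L\ge(\sigma\chi/48)\log n\ge1$. The lower bound on $\Gamma_1$ gives $\ell_1^a=O(\varepsilon^k)$, so $\ell_1=O(r)=o(n^{-\chi})$. We can therefore choose $N\ge n^\chi$ points $\tau_1,\dots,\tau_N\in[0,1]$ at mutual distance at least $\ell_1$. By Lemma 3, the processes $Y^{\tau_l}$ belong to the class, and their quantile curves are at mutual distance at least $\varepsilon$.

**Step 2: the direct setting.** Let $P_l$ be the law of the data under $Y^{\tau_l}$, and let $P_0$ be their law under the constant process $Q(U)$. The map $Q$ is injective and does not depend on $l$. Lemma 3(c) gives
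$$\mathrm{KL}(P_l\|P_0)\le\frac{\sigma\chi}2\log n\le\frac14\log N.$$
An estimate with error below $\varepsilon/2$ identifies $l$. By Fano's inequality, for some $l$ the error is at least $\varepsilon/2$ with probability at least $3/4-\log2/\log N\ge1/2$. This proves Theorem 2.

**Step 3: the simulation setting.** Here $Q(u)=u-\alpha$. Let $R=[\alpha-\sigma B,\alpha+\sigma B)$. Every $T_t^{\tau_l}$ maps $R$ onto itself and is the identity elsewhere in $[0,1]$. Extend it by the identity to $\mathbb R$.

For each $i$, let $\Pi_{t_i}$ act as a cyclic shift on $R$ and as the identity outside $R$. For all other $t$, let $\Pi_t$ be the identity. Define
$$m(t,x)=T_t^{\tau_l}(\Pi_t(x))-\alpha,\qquad X_t=\Pi_t^{-1}(U).$$
For every choice of the shifts, $X_t$ is uniform on $[0,1]$ and $m(t,X_t)=Y_t^{\tau_l}$. Also $|m-m_n|\le2\sigma B\le B$ and $|q_t|\le\varepsilon\le B$. So (9) holds.

Now choose the $n$ shifts independently and uniformly at random. An admissible procedure uses each time only once. When it chooses $(t_i,x)$, the shift at $t_i$ is therefore still uniform, given everything seen so far. If $x\notin R$, the answer is the known number $x-\alpha$. If $x\in R$, the answer has the conditional law of $T_{t_i}^{\tau_l}(U)-\alpha$ given $U\in R$, whatever $x$ is.

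The procedure can thus be simulated from $n$ independent variables with these conditional laws. Let $P_l$ be their joint law, and let $P_0$ be the joint law when every $T$ is the identity. The density of $T_{t_i}^{\tau_l}(U)$ equals one on $[0,1]\setminus R$. Conditioning on $R$ therefore divides the divergence by $|R|=2\sigma B$, and Lemma 3(c) yields
$$\mathrm{KL}(P_l\|P_0)\le\frac{24\,n\varepsilon^2\Lambda}{2\sigma BL}=\frac\chi4\log n\le\frac14\log N.$$
By Fano's inequality, the probability of an error of at least $\varepsilon/2$, averaged over $l$ and the shifts, is at least $1/2$. The same bound then holds for some fixed $l$ and some fixed shifts. This proves Theorem 4(b). $\square$

### 5.5 Proof of Theorem 3

Since $\mathcal P(a,k,1)\subseteq\mathcal P(a,k,\kappa)$, we may take $\kappa=1$. Constants may now depend on $K$.

Let $\tau=1/2$, and let $\bar G$ be the weighted empirical distribution function at time $\tau$. For large $n$, its weights are at most $c/(nh)$, and at most $cnh$ of them are nonzero. Choose a constant $\delta>0$ so small that, for large $n$, the design points with $|t_i-\tau|<\delta h$ have total weight at most $1/4$.

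Apply Lemma 3 with
$$L=1,\qquad\ell_1=\delta h,\qquad\varepsilon=c_0\ell_1^{a/(k+1)},\qquad\mu_1=2\varepsilon/\zeta.$$
Then $\Gamma_1=(1+2/\zeta)c_0^{k+1}$, so (19) holds for small $c_0$. The quantile curve falls from $\varepsilon$ to zero within time $\ell_1$. In particular, the Hölder exponent $a/(k+1)$ from Lemma 1(b) cannot be improved uniformly over the class.

Put $y_n=\varepsilon/4-(nh)^{-1/2}$, which tends to zero. For large $n$ and all $s$,
$$\alpha+y_n-\varepsilon\,\mathbb 1\{|s-\tau|<\ell_1\}\le G_s(y_n)\le\alpha+y_n.$$
Hence $\mathbf E\bar G(y_n)\ge\alpha-(nh)^{-1/2}$ and $\operatorname{Var}\bar G(y_n)\ge c/(nh)$. The summands of $\bar G(y_n)$ are independent and of order $1/(nh)$. Lindeberg's central limit theorem therefore gives
$$\liminf_{n\to\infty}\mathbf P(\bar G(y_n)\ge\alpha)>0.$$
On this event $\bar q_\tau\le y_n$, and so
$$q_\tau-\bar q_\tau\ge\frac{3\varepsilon}4+(nh)^{-1/2}\ge c\big(h^{a/(k+1)}+(nh)^{-1/2}\big)\ge c\,n^{-a/(2a+k+1)}.\qquad\square$$
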